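# Feature Learning Consistency in Random Tanh Networks Has a Three-Regime Sample Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural feature is an eigenvector of $W^\top W$, where $W$ is the weight matrix of a hidden layer. Kim, Sun and Liang (2026) give conditions under which such features are estimated consistently when the sample size $n$ dominates the number of neurons, even if it falls short of the number of weights. *How many samples does a neural feature need?* We determine the order of the answer for a random network with $d$ Gaussian inputs and $m$ tanh neurons, whose leading feature is well separated and carries a small fraction $\theta$ of the trace of $W^\top W$. The threshold is

$$n_*=\min\{md,\ d/\theta^2,\ d^{3/2}/\theta\}.$$

When $n/n_*\to0$, every estimator is asymptotically orthogonal to the feature. When $n/n_*\to\infty$, a consistent estimator exists. The bounds match without logarithmic factors and allow any ratio of width to dimension. A sublinear neuron count is therefore neither sufficient nor necessary. Strong features can be recovered while the weights cannot, whereas weaker features need as many samples as there are weights, despite a diverging eigengap. Giving the neurons a small common bias lowers the threshold to $d/\theta$.

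## 1 Introduction

The success of neural networks is often attributed to the features they learn. Radhakrishnan et al. (2024) made this notion concrete through the eigenvectors of $W^\top W$. One eigenvector has only $d$ coordinates, while $W\in\mathbb R^{m\times d}$ has $md$ entries. One may therefore hope to estimate a feature long before the weights.

Kim, Sun and Liang (2026) pursue this hope for *sublinear* networks, whose input dimension, output dimension and number of hidden neurons are all $\prec n$. Here $a_n\prec b_n$ means $a_n/b_n\to0$. Their Theorem 1 asserts feature-learning consistency for such networks, including over-parameterized ones. Besides an eigengap, it assumes a compact parameter space, a separated likelihood maximum and a contractive imputation map. It leaves open how much data is needed for a given family of growing networks.

We settle this for a basic family with a distinguished feature: a Gaussian weight matrix plus a rank-one term. Our contributions are as follows.

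- For bounded, smooth, odd activations, we prove that order $n_*$ samples are necessary (Theorem 1).
- For tanh and other nondegenerate odd activations, we attain this bound in all three regimes (Theorem 2).
- For activations with nonzero second and third Hermite coefficients, we show that the threshold is $d/\theta$ (Theorem 3). The lower bound $d/\theta$ also holds for deep networks and bounded inputs (Proposition 1).
- We identify a range of sample sizes in which the feature is learned consistently, although no predictor asymptotically improves on a linear function (Proposition 2).

**Related Works.** For multi-index models with a bounded number of directions, recovery thresholds have been studied in detail; see Damian, Lee and Bruna (2025) and Montanari and Wang (2026). In that setting, Zhu et al. (2026) show that kernel ridge regression can reveal the relevant subspace before it predicts well. Here the number of directions grows, and the separation from prediction applies to every estimator.

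For random networks of growing width with isotropic weights, Camilli et al. (2025) prove an equivalence with a noisy linear model when $n\prec\min(m,d)^{3/2}$. Barbier et al. (2025) and Nguyen and Barbier (2026) use non-rigorous replica and leave-one-neuron-out calculations to describe the recovery of individual neurons. For equally weighted neurons, this occurs at $n\asymp md$. These works do not treat a direction shared by all neurons. Our lower bound needs control of the mutual information to accuracy $o(d)$, at sample sizes approaching $d^{5/2}$.

Rank-one perturbations of random weights also arise after a large gradient step (Ba et al., 2022). Our estimators use Hermite tensors (Janzamin et al., 2015), unfolding (Richard and Montanari, 2014) and median-of-means (Lugosi and Mendelson, 2019). The term $d^{3/2}/\theta$ parallels the threshold for singular subspaces of long matrices (Cai and Zhang, 2018). To our knowledge, neither the threshold $n_*$ nor the information bound behind it has appeared before.

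## 2 The Spiked Network and Its Leading Feature

Let $v$ be uniform on the unit sphere of $\mathbb R^d$. For $j=1,\dots,m$, let $u_j\sim N(0,I_d/d)$, let $g_j\sim N(0,1)$, and let $a_j$ be a uniform sign, all independent. For $0<\theta\le1$, set

$$w_j=u_j+\sqrt\theta\,g_jv,\qquad f(x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\phi(w_j\cdot x).\tag{1}$$

In matrix form, $W=U+\sqrt\theta\,gv^\top$. The data $D$ consist of $n$ independent observations of this one network:

$$x_i\sim N(0,I_d),\qquad y_i=f(x_i)+\sigma\varepsilon_i,\qquad\varepsilon_i\sim N(0,1).\tag{2}$$

The target is the leading unit eigenvector $v_W$ of $W^\top W$, up to sign. An estimator $\hat v$ is any unit vector computed from $D$, possibly at random. It may use $m,\theta,\phi$ and $\sigma$. Expectations include the randomness of the network unless stated otherwise.

*Notation.* We write $G$ for a standard normal variable, $\mathrm{He}_k$ for the $k$th Hermite polynomial, and $\mu_k=\mathbb E[\phi(G)\mathrm{He}_k(G)]$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The $L^q$ norm of a random variable is $\|\cdot\|_q$. Constants $c,C$ depend only on $\phi$ and $\sigma$. Finally,

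$$\lambda=\theta\min(m,d).$$

**Assumption 1.** The noise level $\sigma>0$ and the activation $\phi$ are fixed. The activation is bounded and has five bounded continuous derivatives.

**Assumption 2.** Along the sequence of models considered, $\theta\to0$ and $\lambda\to\infty$.

Under Assumption 2, the trace of $W^\top W$ is asymptotic to $m$, its largest eigenvalue is asymptotic to $m\theta$, and its other eigenvalues are $O_p(m\theta/\lambda)$. Thus $\theta$ is the feature's share of the trace, and $\lambda$ measures the eigengap. Both limits may be arbitrarily slow. The feature is close to the planted direction.

**Lemma 1.** $\mathbb E[1-\langle v_W,v\rangle^2]\le C/\lambda$, with an absolute constant $C$.

## 3 Sample Complexity of Feature Learning

All proofs are given in the Appendix.

### 3.1 Lower Bounds

We begin with an elementary bound that needs neither Gaussian inputs nor a single hidden layer.

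**Proposition 1.** Consider a scalar-output network with $h$ hidden layers, $L$-Lipschitz activations, fixed biases and first weight matrix $W$. Suppose that all later weights are centered, are independent of each other and of the first layer, and have variance at most the reciprocal of their fan-in. Let the inputs be i.i.d., independent of the network, with $\mathbb E|x|^2\le d$, and let the noise be as in (2). Then every estimator satisfies

$$\mathbb E\langle\hat v,v_W\rangle^2\le C\Big(\frac{L^{2h}n\theta}{\sigma^2d}+\frac1\lambda\Big),$$

with an absolute constant $C$.

This bound uses only the fact that the feature contributes $O(\theta)$ to the variance of the output. For odd activations, the unknown weights conceal most of that contribution. The next lemma is our main technical result.

**Lemma 2 (Information about the feature).** Suppose Assumption 1 holds and $\phi$ is odd. There are constants $m_0$ and $c_0>0$ such that, if $m\ge m_0$, $\theta\ge1/d$ and $n\le c_0md$, then

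$$I(v;D)\le C\Big(d\theta+\frac nm+n\theta^2+\frac{n^2\theta^2}{d^2}\Big).$$

**Theorem 1 (Impossibility of feature learning).** Suppose Assumption 1 holds and $\phi$ is odd. For all $n,m,d,\theta$ and every estimator,

$$\mathbb E\langle\hat v,v_W\rangle^2\le C\Big(\frac n{n_*}+\theta+\frac1\lambda\Big),\qquad n_*=\min\Big\{md,\ \frac d{\theta^2},\ \frac{d^{3/2}}\theta\Big\}.$$

In particular, under Assumption 2, the left side tends to zero whenever $n\prec n_*$.

**Remark 1.** The proof of Lemma 2 reduces the network to a single neuron by revealing all the others. Doing so directly would also expose that neuron's linear part, which gives away too much. We first resample the average of the rows of $U$. Up to a small error, this makes the linear part of the unperturbed network independent of its nonlinear part.

### 3.2 Matching Upper Bounds

Let $\mathbf H_k(x)$ be the Hermite tensor of order $k$, characterized by $\mathbb E_x[F\mathbf H_k]=\mathbb E_x\nabla^kF$ for smooth $F$. Put $T_k=\mathbb E_x[f(x)\mathbf H_k(x)]$. Square brackets denote contraction. In matrix products, $T_3$ is viewed as a $d\times d^2$ matrix.

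**Lemma 3.** Under Assumptions 1 and 2, the following hold in operator norm.

1. $T_3T_3^\top=\theta\mu_3^2\,vv^\top+o_p(\theta)$.
2. If $\theta\ge\min(m,d)^{-1/2}$, then $T_3[T_1]=\theta\mu_1\mu_3\,vv^\top+o_p(\theta)$.

These identities yield two estimators. A third estimator first locates most of the neurons approximately.

**Theorem 2 (Feature-learning consistency).** Suppose Assumptions 1 and 2 hold, $\phi$ is odd and $\mu_1\mu_3\ne0$. If $n\succ n_*$, there is an estimator with $\langle\hat v,v_W\rangle^2\to1$ in probability.

For $\phi=\tanh$, we have $\mu_1=\mathbb E\,\mathrm{sech}^2G>0$ and $\mu_3=\mathrm{Cov}(\mathrm{sech}^2G,G^2)<0$. Both theorems therefore apply, with the following regimes.

| Feature strength | Threshold | Quantity estimated |
|---|---|---|
| $\theta\ge\min(m,d)^{-1/2}$ | $d/\theta^2$ | $T_3[T_1]$ |
| $\sqrt d/m\le\theta\le d^{-1/2}$ | $d^{3/2}/\theta$ | $T_3T_3^\top$ |
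| $\theta\le\min(m^{-1/2},\sqrt d/m)$ | $md$ | the individual neurons |

Oddness cannot be dropped from Theorem 1.

**Theorem 3 (Activations with a quadratic component).** Suppose Assumptions 1 and 2 hold and $\mu_2\mu_3\ne0$. If $n\prec d/\theta$, then $\langle\hat v,v_W\rangle^2\to0$ in probability for every estimator. If $n\succ d/\theta$, then $\langle\hat v,v_W\rangle^2\to1$ in probability for some estimator.

This covers $\phi(t)=\tanh(t+b)$ for every sufficiently small fixed $b\ne0$, because the derivative of $\mu_2$ in $b$ is $\mu_3$. For $m=d$ and $\theta=d^{-1/2}$, such a bias lowers the threshold from $d^2$ to $d^{3/2}$.

### 3.3 Feature Learning before Prediction

Let $V=\mathbb E\phi(G)^2-\mu_1^2$. For odd $\phi$, this is the limiting error of the best linear approximation to $f$. It is positive for tanh.

**Proposition 2.** Suppose Assumptions 1 and 2 hold, $\phi$ is odd, $m\le d$ and $n\prec md$. Then any unit vectors $\hat w_1,\dots,\hat w_m$ and any predictor $\hat f$ computed from $D$ satisfy

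$$\frac1m\sum_j\mathbb E\max_l\langle\hat w_l,w_j\rangle^2\to0,\qquad\liminf\ \mathbb E\{\hat f(x)-f(x)\}^2\ge V.$$

Hence, for tanh networks with $m\le d$ and $d/\theta^2\prec n\prec md$, the feature is learned consistently while the neurons and the nonlinear part of $f$ are not.

## 4 Structure Analysis for Sublinear Networks

We compare the thresholds with the sublinear condition in three scenarios.

First, let $m=d$ and $\theta=d^{-\beta}$ with $0<\beta<1$. The network is sublinear when $n\succ d$, whereas

$$n_*=d^{\min(1+2\beta,\,2)}.$$

Feature learning with $n\prec md$ is possible exactly when $\beta<1/2$. At $\beta=1/2$, the leading eigenvalue exceeds all others by a factor of order $\sqrt d$, and its eigenvector still requires order $d^2$ samples.

Second, let the inputs be uniform on $[0,1]^d$, and take one hidden layer with $d\asymp n^{0.9}$, $m\asymp n^{0.3}$ and $\theta=n^{-0.2}$. The architecture, input and eigengap conditions of Kim, Sun and Liang hold. So does the stronger width condition in their Remark 2, which here reads $m^3\prec n$. Nevertheless, Proposition 1 shows that every estimator is asymptotically orthogonal to the feature.

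We do not claim that these networks satisfy the remaining hypotheses of their theorem with constants independent of $n$. For example, $\|W\|_F$ is of order $\sqrt m$. The example shows that those further hypotheses cannot all be removed.

Third, let $m\ge d^{3/2}$. Then $n_*=\min(d/\theta^2,d^{3/2}/\theta)$ does not depend on $m$. The feature can be recovered even when the neurons outnumber the observations by an arbitrary factor.

## 5 Conclusion

For spiked random tanh networks, feature learning has sample complexity $\min\{md,d/\theta^2,d^{3/2}/\theta\}$. Learning a feature with fewer samples than weights is possible precisely when $\theta\succ\min(m^{-1/2},\sqrt d/m)$.

The matching bounds concern one hidden layer, Gaussian inputs and a fixed noise level. Our estimators are not designed for efficient computation, and we do not show that maximum likelihood or gradient descent attains the threshold. The sharp threshold for deeper networks remains open.

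# APPENDIX

## A Theoretical Proofs

### A.1 Useful Lemmas

Write $\mathrm{KL}(Z\mid\mathcal F\,\|\,Q)$ for the expected divergence of the conditional law of $Z$ given $\mathcal F$ from a fixed law $Q$. By convexity, it increases with $\mathcal F$. We repeatedly use

$$I(v;Z\mid Y)\le\mathrm{KL}(Z\mid v,Y\,\|\,Q).\tag{A1}$$

We also use $\mathbb E\|U\|^4\le C(1+m/d)^2$. The same bound holds when the rows are uniform on the unit sphere (Vershynin, 2018, Theorem 4.6.1).

**Lemma A1.** If $e$ is uniform on the unit sphere and the unit vectors $\hat e_1,\dots,\hat e_k$ are computed from $D$, then

$$\mathbb E\max_l\langle\hat e_l,e\rangle^2\le4\{I(e;D)+\log(2k)\}/d.$$

*Proof.* For a fixed unit vector $t$, the even moments of $\sqrt d\langle t,e\rangle$ are at most those of $G$. Hence $\mathbb E\exp(d\langle t,e\rangle^2/4)\le\sqrt2$. Apply the Donsker–Varadhan inequality to $\frac d4\max_l\langle\hat e_l,e\rangle^2$, comparing the joint law of $(e,D)$ with the product of its marginals. ∎

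**Lemma A2.** If $S$ is independent of $G$, then

$$\tfrac12(\mathbb ES)^2\le\mathrm{KL}(S+G\,\|\,N(0,1))\le4(\mathbb ES)^2+C\,\mathbb ES^4.$$

*Proof.* The lower bound is the Donsker–Varadhan inequality for linear functions.

For the upper bound, put $S_0=S\mathbf 1\{|S|\le1\}$ and $S_1=S-S_0$. Observe each with independent $N(0,1/2)$ noise. The sum of the observations has the law of $S+G$. By data processing, the chain rule and $\mathrm{KL}\le\chi^2$, the divergence is at most

$$\mathbb Ee^{2S_0S_0'}-1+\mathbb ES_1^2\le2(\mathbb ES_0)^2+C(\mathbb ES_0^2)^2+\mathbb ES_1^2,$$

where $S_0'$ is an independent copy of $S_0$. Finally, $(\mathbb ES_0)^2\le2(\mathbb ES)^2+2\mathbb ES_1^2$ and $\mathbb ES_1^2\le\mathbb ES^4$. ∎

**Lemma A3.** Let $|v|=1$ and $|u|,|u'|\le2$. Write the Gram matrix of $(v,u,u')$ as $I_3+E$, and put $\Delta=\|E\|_F^2$. Let $p\in C^4$ have polynomially bounded derivatives and satisfy $\mathbb Ep(G)=0$. For $k\in\{0,2\}$,

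$$\big|\mathbb E_x[(v\cdot x)^kp(u\cdot x)p(u'\cdot x)]\big|\le C_p\sqrt\Delta.$$

If also $\mathbb Ep'(G)=0$, the bound improves to $C_p\Delta$.

*Proof.* Let $F(\xi)=\xi_1^kp(\xi_2)p(\xi_3)$, and let $h(t)=\mathbb EF(\xi)$ for $\xi\sim N(0,I_3+tE)$. Gaussian interpolation gives $h'(t)=\frac12\sum_{a,b}E_{ab}\mathbb E\,\partial_a\partial_bF$. Applying it twice shows that $|h'|\le C_p\sqrt\Delta$ and $|h''|\le C_p\Delta$ on $[0,1]$.

By independence, $h(0)=0$. In each second derivative of $F$, some factor $p$ is differentiated at most once. The extra hypothesis therefore gives $h'(0)=0$. ∎

**Lemma A4 (Median-of-means).** Let $X$ be a random $p\times q$ matrix with $\mathrm{Var}(a^\top Xb)\le\varsigma^2$ for all unit $a,b$. From $n\ge32(p+q)$ independent copies, and without knowing $\varsigma$, one can compute $\hat M$ such that

$$\|\hat M-\mathbb EX\|\le C\varsigma\sqrt{(p+q)/n}$$

with probability at least $1-e^{-(p+q)}$.

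*Proof.* Form $k=32(p+q)$ blocks. Take $1/4$-nets of the two spheres, of sizes at most $9^p$ and $9^q$. For a pair $(a,b)$ from the nets, consider the median of the block means of $a^\top Xb$. By the Chebyshev and Hoeffding inequalities, it lies within $2\varsigma\lfloor n/k\rfloor^{-1/2}$ of the mean, except with probability $e^{-k/8}$.

Let $\hat M$ minimize the largest discrepancy from these medians. The claim follows from a union bound, since an operator norm is at most twice the corresponding maximum over the nets. ∎

**Lemma A5.** The average $\bar Z$ of $n$ independent copies of a centered matrix $Z$ satisfies

$$\mathbb E\|\bar Z\|^2\le n^{-1}\|\mathbb EZZ^\top\|+2n^{-1}\|\mathbb EZ^\top Z\|_F+n^{-3/2}(\mathbb E\|Z\|_F^4)^{1/2}.$$

*Proof.* Write

$$n^2\bar Z\bar Z^\top=n\,\mathbb EZZ^\top+\sum_{i<j}(Z_iZ_j^\top+Z_jZ_i^\top)+\sum_i(Z_iZ_i^\top-\mathbb EZZ^\top).$$

Within each sum, the terms are uncorrelated. Bound both sums in Frobenius norm, using $\mathbb E\|Z_1Z_2^\top\|_F^2=\|\mathbb EZ^\top Z\|_F^2$. ∎

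### A.2 Proofs of Lemma 1 and Proposition 1

We have $v_W=W^\top t/\|W\|$ for some unit vector $t$. The component of $v_W$ orthogonal to $v$ thus has norm at most $\min(1,\|U\|/\|W\|)$. Since $\|W\|\ge\sqrt\theta|g|-\|U\|$, this is at most $2\|U\|/(\sqrt\theta|g|)$.

For $m\ge3$, Lemma 1 follows from independence and $\mathbb E|g|^{-2}=1/(m-2)$. For $m\le2$ it is trivial. Together with Lemma A1, it gives

$$\mathbb E\langle\hat v,v_W\rangle^2\le C\{I(v;D)/d+1/\lambda\}.\tag{A2}$$

For Proposition 1, let $f_0$ be the network with $U$ in place of $W$. The law of data from $f_0$ does not depend on $v$. By (A1) and joint convexity,

$$I(v;D)\le n\,\mathbb E\{f(x)-f_0(x)\}^2/(2\sigma^2).$$

Each first-layer preactivation differs between the two networks by $\theta\,\mathbb E(v\cdot x)^2\le\theta$ in mean square. An activation multiplies this bound by at most $L^2$. A later weight matrix does not increase it, because its entries are independent and centered. Hence $\mathbb E(f-f_0)^2\le L^{2h}\theta$, and (A2) completes the proof. ∎

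### A.3 Proof of Lemma 2

Since $\phi$ is odd and $(u_j,g_j)$ is symmetric, we may take every $a_j=1$. Define

$$z=v\cdot x,\qquad\psi(t)=\phi(t)-\mu_1t,\qquad\gamma_j=\sqrt\theta g_j\mathbf 1\{\theta g_j^2\le1\},$$

$$\kappa(x)=\mathbb E_G\,\phi'(|x|G/\sqrt d),\qquad\eta(x)=\kappa(x)-\mu_1.$$

Then $\psi$ is odd, $\mathbb E\psi'(G)=0$ and $\mathbb E\psi(G)^2=V$. The function $\eta$ is bounded and satisfies $|\eta(x)|\le C\big||x|/\sqrt d-1\big|$, so $\mathbb E\eta^4\le C/d^2$.

**Step 1: Separating the linear part.** Write $A\approx A'$ when $\mathbb E(A-A')^2\le C(\theta^2+1/m)$. First,

$$f(x)\approx m^{-1/2}\sum_j\{\phi(u_j\cdot x)+\gamma_jz\phi'(u_j\cdot x)\}.$$

Indeed, the $j$th remainder is at most $C\theta g_j^2(z^2+|z|)$ in absolute value. It is odd in $(u_j,g_j)$, so the remainders are centered and independent given $(v,x)$.

Let $b=m^{-1/2}\sum_ju_j$, let $b'$ be an independent copy of $b$, and set

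$$\tilde u_j=u_j-(b-b')/\sqrt m.$$

The $\tilde u_j$ are i.i.d. $N(0,I_d/d)$ and independent of $b$. They satisfy $m^{-1/2}\sum_j\tilde u_j=b'$.

Taylor's formula and $\|m^{-1}\sum_j\phi'(\tilde u_j\cdot x)-\kappa(x)\|_4\le Cm^{-1/2}$ give

$$\begin{aligned}m^{-1/2}\sum_j\phi(u_j\cdot x)&\approx m^{-1/2}\sum_j\phi(\tilde u_j\cdot x)+\kappa(x)(b-b')\cdot x\\&=m^{-1/2}\sum_j\{\psi(\tilde u_j\cdot x)-\eta(x)\,\tilde u_j\cdot x\}+\kappa(x)\,b\cdot x.\end{aligned}$$

The $\gamma_j$ are centered and independent of $(U,b',v,x)$. Replacing $u_j$ by $\tilde u_j$ in the terms containing $\gamma_j$ therefore costs at most $C\theta/m$ in mean square. With $\Gamma=m^{-1/2}\sum_j\gamma_j$, we also have $\mu_1\Gamma z\approx\kappa(x)\Gamma z$, at cost $C\theta/d\le C\theta^2$.

Putting $B=b+\Gamma v$, we obtain

$$f(x)=m^{-1/2}\sum_j\{\psi(\tilde u_j\cdot x)-\eta(x)\,\tilde u_j\cdot x+\gamma_jz\psi'(\tilde u_j\cdot x)\}+\kappa(x)B\cdot x+R(x),$$

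where $\mathbb ER^2\le C(\theta^2+1/m)$.

**Step 2: Splitting the noise.** Let $\tau=2/(\sigma\sqrt m)$ and $X=(x_i)_{i\le n}$. With independent standard normal errors, define

$$\begin{aligned}Y_i^1&=\tau\sum_j\psi(\tilde u_j\cdot x_i)+\varepsilon_i^1,&Y_i^2&=-\tau\eta(x_i)\sum_j\tilde u_j\cdot x_i+\varepsilon_i^2,\\Y_i^3&=\tau z_i\sum_j\gamma_j\psi'(\tilde u_j\cdot x_i)+\varepsilon_i^3,&Y_i^4&=2R(x_i)/\sigma+\varepsilon_i^4.\end{aligned}$$

We may take $y_i=\frac\sigma2\sum_kY_i^k+\kappa(x_i)B\cdot x_i$.

Apply the chain rule in the order $(X,Y^1,Y^2)$, $Y^3$, $B$, $Y^4$, and use (A1). The first group is independent of $v$. Given $v$, $X$, all $(\tilde u_j,\gamma_j)$ and the errors, $B$ has law $N(\Gamma v,I_d/d)$. Its expected divergence from $N(0,I_d/d)$ is at most $d\theta/2$. The last group contributes at most $2n\,\mathbb ER^2/\sigma^2$. Hence

$$I(v;D)\le J+d\theta/2+Cn(\theta^2+1/m),\tag{A3}$$

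where $J=\mathrm{KL}(Y^3\mid v,X,Y^1,Y^2\,\|\,N(0,I_n))$.

**Step 3: Reduction to one neuron.** Write $(u,\gamma)=(\tilde u_1,\gamma_1)$. Let $Z^1,Z^2,Z^3$ be obtained from $Y^1,Y^2,Y^3$ by subtracting the terms with $j\ge2$. Put

$$J_1=\mathrm{KL}(Z^3\mid v,|\gamma|,X,Z^1,Z^2\,\|\,N(0,I_n)).$$

We claim that

$$J\le8m^2J_1+Cn\theta^2.\tag{A4}$$

Let $S_{ij}=\tau z_i\gamma_j\psi'(\tilde u_j\cdot x_i)$ and $S_i=\sum_jS_{ij}$. The $\gamma_j$ are independent and symmetric, and $\psi'$ is bounded, so $\mathbb ES_i^4\le C\theta^2$. Define

$$\mathcal F_i=\sigma(v,X,Y^1,Y^2,Y^3_{<i}),\qquad\mathcal H_i=\sigma(v,|\gamma|,X,Z^1,Z^2,Z^3_{<i}).$$

The chain rule and the two sides of Lemma A2 give

$$J\le4\sum_i\|\mathbb E[S_i\mid\mathcal F_i]\|_2^2+Cn\theta^2,\qquad J_1\ge\frac12\sum_i\|\mathbb E[S_{i1}\mid\mathcal H_i]\|_2^2.$$

The field $\mathcal F_i$ is contained in the field generated by $\mathcal H_i$ and $(\tilde u_j,\gamma_j)_{j\ge2}$. These added variables are independent of $(S_{i1},\mathcal H_i)$. By the triangle inequality, exchangeability and Jensen's inequality,

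$$\|\mathbb E[S_i\mid\mathcal F_i]\|_2\le m\|\mathbb E[S_{i1}\mid\mathcal F_i]\|_2\le m\|\mathbb E[S_{i1}\mid\mathcal H_i]\|_2.$$

This proves (A4).

**Step 4: Overlap of two posterior samples.** We use a second-moment calculation of the kind common for spiked models (Banks et al., 2018). Here it controls the posterior given the first two channels.

Let $\tilde{\mathbb E}$ denote expectation when $u,u'$ are drawn independently from the posterior given $(X,Z^1,Z^2)$. Put

$$s=n\tau^2,\qquad\omega(x)=z^2\psi'(u\cdot x)\psi'(u'\cdot x),\qquad A=\frac1n\sum_i\omega(x_i).$$

Given the conditioning in $J_1$, the sign of $\gamma$ is uniform and independent of $u$. Thus $\mathrm{KL}\le\log(1+\chi^2)$ and Jensen's inequality yield

$$J_1\le\mathbb E_\gamma\log\tilde{\mathbb E}\cosh(s\gamma^2A).\tag{A5}$$

We next show that, for a small constant $c_1>0$, whenever $s,|\ell|\le c_1\min(d,n)$,

$$\tilde{\mathbb E}e^{\ell A}\le C\exp\{C(s+|\ell|)/m^2+C\ell^2/n\}.\tag{A6}$$

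The condition on $s$ holds once $m_0$ is large and $c_0$ is small.

Let $\mathcal G=\{|u|,|u'|\le2\}$. Each posterior sample has the prior as its marginal law, so $\mathcal G^c$ has probability at most $2e^{-d/2}$. Also $|A|\le Cn^{-1}\sum_iz_i^2$. By Cauchy–Schwarz, $\mathcal G^c$ contributes at most $Ce^{-d/4+C|\ell|}\le C$ to (A6).

On $\mathcal G$ we change measure. Put $t=\tau^2V$. Under $Q$, let $Z_i^1\sim N(0,1+t)$ and $Z_i^2\sim N(0,1)$, independently of each other and of $(v,X)$. Let $L_u$ be the likelihood ratio given $u$, let $L=\mathbb E_uL_u$, and let $\langle\cdot\rangle$ average over the two posterior samples. For $\Phi=\Phi(u,u',v,X)\ge0$,

$$(\tilde{\mathbb E}\Phi)^2=(\mathbb E_QL\langle\Phi\rangle)^2\le\mathbb E_QL^2\langle\Phi^2\rangle=\mathbb E\Big[\Phi^2\prod_iH_1(x_i)H_2(x_i)\Big].\tag{A7}$$

On the right, $u,u',v,X$ are independent with their prior laws. Writing $\zeta=\tau\psi(u\cdot x)$ and $\zeta'=\tau\psi(u'\cdot x)$, Gaussian integration gives

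$$H_1=\frac{1+t}{\sqrt{1+2t}}\exp\frac{(1+t)\zeta\zeta'-t(\zeta^2+\zeta'^2)/2}{1+2t},\qquad H_2=e^{\tau^2\eta^2(u\cdot x)(u'\cdot x)}.$$

Set $\beta=2\ell/n$ and $N=1+z^2+(u\cdot x)^2+(u'\cdot x)^2$. Write $O^*(\delta)$ for a term bounded by $\delta\,CN^Ce^{C(\tau^2+|\beta|)N}$. On $\mathcal G$, the factor multiplying $\delta$ has bounded second moment in $x$, since $\tau^2$ and $|\beta|$ are small. Expansion gives

$$H_1=1+(1-t)\zeta\zeta'+\tfrac12(\zeta^2-t)(\zeta'^2-t)+O^*(\tau^6),$$

$$H_1H_2e^{\beta\omega}=H_1+\beta\omega+\beta\omega\zeta\zeta'+O^*(|\beta|\tau^4+\beta^2+\tau^2\eta^2).$$

The stronger bound in Lemma A3 applies to $\psi$, $\psi^2-V$ and $\psi'$. The weaker bound applies to the odd function $\psi\psi'$. Since $\tau^2\sqrt\Delta\le\Delta+\tau^4$, we find on $\mathcal G$ that

$$\mathbb E_x[H_1H_2e^{\beta\omega}]\le1+C(\tau^2+|\beta|)(\Delta+\tau^4)+C\beta^2+C\tau^2/d.$$

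Taking $\Phi=\mathbf 1_{\mathcal G}e^{\ell A}$ in (A7) gives

$$(\tilde{\mathbb E}\Phi)^2\le\mathbb E[\mathbf 1_{\mathcal G}e^{C(s+|\ell|)\Delta}]\exp\{C(s+|\ell|)\tau^4+C\ell^2/n+Cs/d\}.$$

Under the prior, each entry of $\mathbf 1_{\mathcal G}E$ has sub-Gaussian norm at most $C/\sqrt d$. By Hölder's inequality, the expectation on the right is bounded when $c_1$ is small. This proves (A6).

**Step 5: Completion.** Put $\alpha=s\gamma^2\le s$, and set

$$\ell=\max\{\alpha,\ c_1\min(d,\sqrt n)\},\qquad\epsilon=\alpha/\ell\le1.$$

Since $\ell^2/n\le\alpha^2/n+1$, applying (A6) to $\pm\ell$ gives $\tilde{\mathbb E}e^{\ell|A|}\le Ce^M$, where $M=C(s+\ell)/m^2+C\alpha^2/n$. Hence $A'=(\ell|A|-M)_+$ satisfies $\tilde{\mathbb E}e^{A'}\le C$. Now

$$\cosh(\alpha A)\le e^{\epsilon M}\cosh(\epsilon A')\le e^{\epsilon M}(1+\epsilon^2e^{A'}).$$

It follows that

$$\log\tilde{\mathbb E}\cosh(\alpha A)\le\epsilon M+C\epsilon^2\le C(s/m^2+\alpha^2/n+\alpha^2/d^2).$$

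Use $\mathbb E\alpha^2\le3s^2\theta^2$ and $s\le Cn/m$ in (A5) to obtain

$$m^2J_1\le C(n/m+n\theta^2+n^2\theta^2/d^2).$$

Together with (A3) and (A4), this proves the lemma. ∎

### A.4 Proof of Theorem 1

Note that $\theta+1/\lambda\ge2m^{-1/2}$. After enlarging $C$, the claim is trivial unless $m\ge m_0$, $\lambda\ge1$ and $n\le\min(c_0,1)n_*$. In the remaining case, Lemma 2 gives $I(v;D)/d\le C(\theta+n/n_*)$. Apply (A2). ∎

### A.5 Proof of Lemma 3

Put $r_j=|w_j|$, $e_j=w_j/r_j$ and $\mu_k(r)=\mathbb E[\phi(rG)\mathrm{He}_k(G)]$. Then

$$T_k=m^{-1/2}\sum_ja_j\mu_k(r_j)e_j^{\otimes k}.$$

For $k\ge1$, the function $\mu_k(r)$ is bounded, is Lipschitz and vanishes at zero. For $k\le3$, the function $\nu_k(r)=\mu_k(r)/r^k=\mathbb E\phi^{(k)}(rG)$ is also bounded.

Each $r_j$ has bounded moments and tends to one in probability. For fixed $q$ and $j\ne l$,

$$\|\langle w_j,w_l\rangle\|_q+\|\langle e_j,e_l\rangle\|_q\le C_q(d^{-1/2}+\theta).\tag{A8}$$

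The first bound follows by expanding (1). The second follows from it because $\mathbb P(r_j<1/2)\le e^{-cd}$.

For any bounded function $F$ that is continuous at one,

$$m^{-1}\sum_jF(r_j)w_jw_j^\top=\theta F(1)vv^\top+o_p(\theta).\tag{A9}$$

To see this, expand $W=U+\sqrt\theta gv^\top$. Then use $\|U\|/\sqrt m=o_p(\sqrt\theta)$ and $m^{-1}\sum_jF(r_j)g_j^2\to F(1)$ in probability.

For part 1,

$$T_3T_3^\top=m^{-1}\sum_{j,l}a_ja_l\nu_3(r_j)\nu_3(r_l)\langle w_j,w_l\rangle^2w_jw_l^\top.$$

Apply (A9) to the terms $j=l$, with $F(r)=\mu_3(r)^2/r^2$. By the random signs and (A8), the remaining sum has Frobenius norm $O_p(1/d+\theta^2)=o_p(\theta)$.

For part 2,

$$T_3[T_1]=m^{-1}\sum_{j,l}a_ja_l\nu_3(r_j)\nu_1(r_l)\langle w_j,w_l\rangle w_jw_j^\top.$$

Apply (A9) to the terms $j=l$, with $F(r)=\mu_1(r)\mu_3(r)/r^2$. For the other terms we use decoupling (Foucart and Rauhut, 2013, Theorem 8.11): for fixed matrices $A_{jl}$ and independent signs $a_l'$,

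$$\mathbb E\Big\|\sum_{j\ne l}a_ja_lA_{jl}\Big\|\le4\,\mathbb E\Big\|\sum_{j\ne l}a_ja_l'A_{jl}\Big\|.$$

The decoupled sum is $\sum_ja_jB_j$, where

$$B_j=m^{-1/2}\nu_3(r_j)t_jw_jw_j^\top,\qquad t_j=m^{-1/2}\sum_{l\ne j}a_l'\nu_1(r_l)\langle w_j,w_l\rangle.$$

As $\theta\ge d^{-1/2}$, Khintchine's inequality and (A8) give $\|t_j\|_q\le C_q\theta$. Expanding the trace of the fourth power and applying Hölder's inequality,

$$\mathbb E\Big\|\sum_ja_jB_j\Big\|^4\le3\,\mathbb E\operatorname{tr}\Big[\Big(\sum_jB_j^2\Big)^2\Big]\le C\theta^4(\theta^2+1/m)\le C\theta^6.$$

The off-diagonal sum is therefore $O_p(\theta^{3/2})$. ∎

### A.6 Proof of Theorem 2

By Lemma 1, it suffices to estimate $v$. We use two independent samples of size $n$, which changes the sample size only by a constant factor. By passing to subsequences, we may treat the three regimes separately. In each regime we estimate a rank-one matrix with right singular vector $v$, to relative operator-norm error $o_p(1)$. The leading right singular vector of the estimate is then consistent.

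Bessel's inequality gives $\|\mathbb E_x[F\mathbf H_k]\|_F^2\le k!\,\mathbb E_xF^2$, so $\|T_k\|_F=O_p(1)$. Gaussian hypercontractivity gives $\|\langle\mathbf H_k(x),S\rangle\|_8\le C_k\|S\|_F$. Khintchine's inequality gives $\mathbb Ey^8\le C$. Thus, conditionally on the network and for each fixed $k$,

$$\|y\langle\mathbf H_k(x),S\rangle\|_4\le K_f\|S\|_F\quad\text{for all tensors }S,\qquad K_f=O_p(1).\tag{A10}$$

**Case 1: $n_*=d/\theta^2$.** Here $\theta\ge\min(m,d)^{-1/2}$. Let $\hat T_1$ be the mean of $yx$ in the first sample. Then $|\hat T_1-T_1|=O_p(\sqrt{d/n})=o_p(\theta)$, so $T_3[\hat T_1]=T_3[T_1]+o_p(\theta)$.

Apply Lemma A4 to $y\mathbf H_3(x)[\hat T_1]$ in the second sample. By (A10), this estimates $T_3[\hat T_1]$ with error $O_p(\sqrt{d/n})=o_p(\theta)$. Part 2 of Lemma 3 finishes this case.

**Case 2: $n_*=d^{3/2}/\theta$.** Here $\theta\le d^{-1/2}$, so eventually $n\ge d^2$. Write $T=T_3$, and regard $X=y\mathbf H_3(x)$ as a $d\times d^2$ matrix. Let $\hat T$ be its mean in the first sample.

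Condition on the network. For a fixed matrix $P$ with $d^2$ columns, put $Z=(X-T)P^\top$. Applying (A10) to linear forms in $Z$ gives

$$\|\mathbb EZZ^\top\|\le CK_f^2\|P\|_F^2,\qquad\mathbb EZ^\top Z\preceq CK_f^2d\,PP^\top,\qquad(\mathbb E\|Z\|_F^4)^{1/2}\le CK_f^2d\|P\|_F^2.$$

By Lemma A5 and $n\ge d^2$,

$$\mathbb E\|(\hat T-T)P^\top\|^2\le CK_f^2n^{-1}(\|P\|_F^2+d\|P\|\|P\|_F).$$

Lemma 3 gives $\|T\|=O_p(\sqrt\theta)$. Taking $P=I_{d^2}$ and then $P=T$, we obtain

$$\|\hat T\|=O_p(\sqrt\theta+d/\sqrt n),\qquad\|(\hat T-T)T^\top\|^2=O_p(d\sqrt\theta/n)=o_p(\theta^2).$$

The last step uses $n\succ d^{3/2}/\theta$ and $d\theta\ge1$.

Apply Lemma A4 to $X\hat T^\top$ in the second sample. It estimates $T\hat T^\top=TT^\top+o_p(\theta)$ with error

$$O_p(\|\hat T\|\sqrt{d/n})=O_p(\sqrt{\theta d/n}+d^{3/2}/n)=o_p(\theta).$$

Part 1 of Lemma 3 finishes this case.

**Case 3: $n_*=md$.** Here $m\le\theta^{-2}$ and $m\le d^{3/2}$. Draw a network $(a',W')$ from the posterior given the first sample $D$. It has the same marginal law as $(a,W)$. Primes will denote quantities computed from it.

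We first show that $\mathbb E\{f(x)-f'(x)\}^2\to0$, by a rate-distortion argument as in Jeon and Van Roy (2022). Obtain $\tilde W$ by adding independent $N(0,\delta^2/d)$ noise to the entries of $W$, with $\delta^2=md/n$. Because the signs are random, this changes the network by at most $C\delta^2$ in mean square. The Gaussian capacity bound then gives

$$\begin{aligned}I(a,W;D)&\le I(a,W;a,\tilde W)+I(a,W;D\mid a,\tilde W)\\&\le m\log2+\tfrac{md}2\log(1+2/\delta^2)+Cn\delta^2=o(n).\end{aligned}$$

By exchangeability, the information supplied by successive observations is nonincreasing. For a new input $x$, the expected divergence of $N(f(x),\sigma^2)$ from the posterior predictive law therefore tends to zero. The same holds for $f'$. Pinsker's inequality gives $f(x)-f'(x)\to0$ in probability, and bounded fourth moments give convergence in mean square.

Next we compare the two sets of neurons. A bounded nonconstant function is not a polynomial. We can therefore fix an odd $k=2p+1\ge9$ with $\mu_k\ne0$. By (A8),

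$$\mathbb E\sum_{j\ne l}\langle e_j,e_l\rangle^8\le Cm^2(d^{-4}+\theta^8)\to0.$$

For $q\ge4$, the Gram matrices of $(e_j^{\otimes q})_j$ and of $(e_l'^{\otimes q})_l$ are thus $I_m+o_p(1)$ in operator norm. Taking $q=p$ shows that the nonnegative matrix

$$\Lambda_{lj}=\langle e_l',e_j\rangle^{2p}$$

has all row and column sums at most $1+o_p(1)$. In particular, $\|\Lambda\|\le1+o_p(1)$.

Let $P=m^{-1/2}\sum_ja_je_j^{\otimes k}$. In probability, $\|P\|_F\to1$, and the random signs give $\|T_k-\mu_kP\|_F\to0$. Bessel's inequality gives $\|T_k-T_k'\|_F\to0$. Hence $\langle P,P'\rangle\to1$. With $\rho_j=\max_l|\langle e_l',e_j\rangle|\le1$, we have

$$\langle P,P'\rangle\le m^{-1}\sum_j\rho_j\sum_l\Lambda_{lj}.$$

Consequently $m^{-1}\sum_j\rho_j\to1$ in probability.

Let $M$ be the $m\times d$ matrix with rows $T_k[e_l'^{\otimes2p}]$. Put $\Omega=\mathrm{diag}(a_j\mu_k(r_j)/r_j)$, which is bounded, and let $\xi=\Omega g$. Then

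$$M=m^{-1/2}\Lambda\Omega W=\sqrt{\theta/m}\,\Lambda\xi\,v^\top+o_p(\sqrt\theta).$$

We must show that $\Lambda\xi$ is not small, although $\Lambda$ depends on $\xi$. The matrix $K=\Lambda^\top\Lambda$ is symmetric with nonnegative entries. Its row sums are at most $1+o_p(1)$, and $K_{jj}\ge\rho_j^{4p}$. Using $2|\xi_j\xi_l|\le\xi_j^2+\xi_l^2$,

$$\frac{|\Lambda\xi|^2}m\ge\frac1m\sum_j\xi_j^2\{2\rho_j^{4p}-1-o_p(1)\}=\mu_k^2-o_p(1).$$

The last step uses Cauchy–Schwarz, $|\xi|^2/m\to\mu_k^2$ and $m^{-1}\sum_j\xi_j^4=O_p(1)$.

Finally, apply Lemma A4 to the matrix with rows $y\mathbf H_k(x)[e_l'^{\otimes2p}]$ in the second sample. By (A10) and the Gram bound with $q=2p$, we may take $\varsigma=O_p(1)$. This estimates $M$ with error

$$O_p(\sqrt{(m+d)/n})=o_p(\min(m,d)^{-1/2})=o_p(\sqrt\theta).\qquad∎$$

### A.7 Proof of Theorem 3

The lower bound is Proposition 1. For the upper bound we use three independent samples of size $n$.

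Put $\Omega=\mathrm{diag}(a_j\nu_2(r_j))$, so that $T_2=m^{-1/2}W^\top\Omega W$. The contraction principle for random signs, followed by Bernstein's inequality on a net, gives

$$\mathbb E\|U^\top\Omega U\|\le C\,\mathbb E\Big\|\sum_ja_ju_ju_j^\top\Big\|\le C(1+\sqrt{m/d}).$$

Let $h=m^{-1/2}\sum_ja_jg_ju_j$. Computing second moments over the signs gives $m^{-1/2}U^\top\Omega g=\mu_2h+o_p(1)$ and $m^{-1/2}g^\top\Omega g=O_p(1)$. Therefore

$$T_2=\sqrt\theta\,\mu_2(vh^\top+hv^\top)+o_p(\sqrt\theta).$$

Given $(a,g,v)$, the vector $h$ is $N(0,|g|^2I_d/(md))$. Hence $|h|\to1$ and $\langle h,v\rangle\to0$ in probability.

Lemma A4 estimates $T_2$ from the first sample with error $O_p(\sqrt{d/n})=o_p(\sqrt\theta)$. Symmetrize the estimate. Let $b_1,b_2$ be the normalized sum and difference of its top and bottom eigenvectors. Up to signs and order, these equal $v+o_p(1)$ and $h+o_p(1)$.

It remains to choose between them. Let $\hat T'$ and $\hat T''$ be the empirical versions of $T_3$ from the other two samples. Set $Q_l=b_l^\top\hat T'\hat T''^\top b_l$. By Lemma 3, its mean given the network and the first sample is $\theta\mu_3^2\langle b_l,v\rangle^2+o_p(\theta)$. By (A10), its conditional variance is $O_p(\theta/n+d^2/n^2)=o_p(\theta^2)$. The candidate with the larger $Q_l$ is therefore consistent. ∎

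### A.8 Proof of Proposition 2

The vectors $\bar u_j=u_j/|u_j|$ are independent and uniform on the sphere. Hence

$$\sum_jI(\bar u_j;D)\le I(U;D)\le n\,\mathbb Ef(x)^2/(2\sigma^2)\le Cn.$$

Lemma A1 gives

$$\frac1m\sum_j\mathbb E\max_l\langle\hat w_l,\bar u_j\rangle^2\le C\Big(\frac n{md}+\frac{\log(2m)}d\Big)\to0.\tag{A11}$$

The first claim follows because $\mathbb E|w_j-\bar u_j|^2\to0$.

Up to an error vanishing in mean square, $f$ is a linear function plus

$$F(x)=m^{-1/2}\sum_ja_j\psi(\bar u_j\cdot x).$$

The function $F$ is orthogonal to all linear functions and has $\mathbb EF^2=V$. It suffices to show that its posterior mean tends to zero in mean square. This second moment equals $\mathbb E[F(x)F'(x)]$, where $F'$ comes from a posterior sample.

The Hermite expansion of $\psi$ starts in degree at least three. With $\bar U'$ the matrix with rows $\bar u_l'$, it follows that

$$\mathbb E[FF']\le\frac Vm\,\mathbb E\sum_{j,l}|\langle\bar u_j,\bar u_l'\rangle|^3\le V\,\mathbb E\Big[\|\bar U'\|^2\,\frac1m\sum_j\max_l|\langle\bar u_j,\bar u_l'\rangle|\Big].$$

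Since $m\le d$, we have $\mathbb E\|\bar U'\|^4\le C$. The right side tends to zero by Cauchy–Schwarz and (A11) with $\hat w_l=\bar u_l'$. ∎
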